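\documentclass{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\dom}{\mathrm{dom}\,}
\newenvironment{proof}{\noindent{\sc Proof.}}{\hfill$\boxtimes$\medskip}
\newenvironment{proof-of-claim}{\noindent{\sc Proof of Claim.}}{\hfill$\boxtimes$\medskip}

\begin{document}

\title{Pooled Discounted Budgets in Non-Terminating Games:\\ Validity Is $\Pi^0_2$-Complete for 23 or More Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bozzone and Naumov axiomatized the ability of a coalition to maintain a condition within discounted individual budgets. Their proof uses games that can terminate. We show that termination cannot be dispensed with if the members of a coalition pool their budget, as they do in resource-bounded ATL. With termination, the original four axioms, adjusted for pooling, remain complete. Without it, for every discount factor in $(0,1)$ and at least 23 agents, validity is $\Pi^0_2$-complete, so no recursive axiomatization exists. The lower bound also holds for deterministic games with two actions and non-negative integer action costs. As in the original setting, games may be infinite and their costs unbounded.
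\end{abstract}

\section{Introduction}

Coalition logic~\cite{pauly} and ATL~\cite{atl} describe what a group of agents can enforce. Their resource-bounded versions, RBCL~\cite{rbcl} and RB-ATL~\cite{rbatl}, also limit what the group may spend, and both have complete axiomatizations. Bozzone and Naumov~\cite{bn} brought discounting into this line of work. Their modality says that a coalition can keep a condition true forever within a discounted budget, with all budgets stated in today's money. They proved that four axioms capture this modality.

Two differences between their setting and RB-ATL matter here. First, they give each member of a coalition a separate budget, while RB-ATL bounds the sum of the members' costs. We call such a bound a {\em pooled} budget. Second, their games can end with a final charge to the agents, and they point out that their proof depends on this. One might hope that both choices are mere conveniences and that the completeness theorem extends to a discounted RB-ATL. We show that it does not. For pooled budgets and any discount factor $\gamma\in(0,1)$, we prove the following.
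\begin{enumerate}
\item If games may terminate, then the four axioms remain complete, with budgets added in the Cooperation axiom (Theorem~\ref{th:complete}). This is a routine adaptation of~\cite{bn}, included for contrast.
\item If games never terminate and there are at least 23 agents, then validity is $\Pi^0_2$-hard (Theorem~\ref{th:lower}). Thus, neither the valid nor the satisfiable formulae can be enumerated. The same holds for the structures of RB-ATL with one resource and two actions.
\item For any finite number of agents, validity in the class of all non-terminating games is in $\Pi^0_2$ (Theorem~\ref{th:upper}). Hence the lower bound is exact for that class.
\end{enumerate}
Like the canonical game in~\cite{bn}, the games that we construct have infinitely many states and need not have bounded costs. We make no claim about finite games or about individual budgets.

To see where the computational power comes from, suppose that agents $a,b,c,d$ can each maintain a condition of their own, with balances $r,1,1,1$, where $0<r\le 1/2$. Suppose also that together they cannot maintain the conjunction at total cost 1. If all four follow their strategies, then on some play they are billed more than 1. In a terminating game, the story can end there. In a non-terminating game, the agents must carry on with what is left, and further formulae can constrain it. Let these formulae require that each of the pairs $\{a,b\}$ and $\{a,c\}$ still holds more than 1. If $a$ is left with $r'\le r$, then $d$ is left with less than
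$$(r+2)-r'-2(1-r')=r+r'\le 2r.$$
Amounts arbitrarily close to $2r$ are possible. Thus, the bill doubles a real number, up to a small {\em leak}.

The leak cannot be zero, because the failure of a budget is a strict inequality. Moreover, a bill can be charged to any member of the coalition, and for this reason our operations mix all stored numbers, together with their errors. The main difficulty is to run an infinite computation under these conditions.

The undecidability results for resource logics known to us concern model checking and use production of resources~\cite{bf,bng}. Here resources are only consumed. Naumov and Ros~\cite{nr} showed that a stochastic coalition logic has no strongly complete axiomatization; our lower bound excludes weak completeness as well. The billing games below resemble cup-filling games~\cite{cinderella}. We borrow the prime encoding of registers from Minsky~\cite{minsky}, and the idea of storing counters in exponentially small reals from work on hybrid automata~\cite{hkpv}. Undecidability without exact equality tests was obtained for timed and hybrid systems by Henzinger and Raskin~\cite{hr}.

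\section{Outline}

Sections~\ref{sec:games} and~\ref{sec:semantics} introduce the games and the logic, and Section~\ref{sec:axioms} states the axioms for games that may terminate. The lower bound takes three steps. Section~\ref{sec:billing} expresses billing games by formulae, Section~\ref{sec:leaky} uses billing games to run leaky machines, and Section~\ref{sec:lower} uses leaky machines to run arbitrary programs. Section~\ref{sec:upper} gives the matching upper bound. Theorem~\ref{th:complete} is proved in the appendix.

\section{Game Definition}\label{sec:games}

Fix a real number $\gamma\in(0,1)$, a finite set $\mathcal A$ of agents, and a countably infinite set of propositional variables. Subsets of $\mathcal A$ are called coalitions. We use the games of~\cite{bn}.

\begin{definition}
A {\bf\em game} $(W,t,\Delta,\epsilon,M,\pi)$ consists of a set $W$ of states, a terminal state $t\notin W$, a set $\Delta$ of actions, an action $\epsilon\in\Delta$, a valuation $\pi$ that assigns a subset of $W$ to each variable, and a set of transitions
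$$M\subseteq W\times\Delta^{\mathcal A}\times[0,\infty)^{\mathcal A}\times(W\cup\{t\}).$$
For all $w\in W$ and $\delta\in\Delta^{\mathcal A}$ there must be at least one transition $(w,\delta,u,w')$. In every such transition, $\delta(a)=\epsilon$ must imply $u(a)=0$.
\end{definition}

Here $u(a)$ is the amount that agent $a$ pays for the transition.

\begin{definition}
A game is {\bf\em non-terminating} if no transition leads to $t$. It is an {\bf\em RB-game} if, in addition, each pair $w,\delta$ has exactly one transition, and the cost $u(a)$ in it is a non-negative integer that depends only on $w$, $a$, and $\delta(a)$.
\end{definition}

RB-games are resource-bounded concurrent game structures~\cite{rbatl,alnr} with a single resource that is never produced.

A {\em play} of length $k$ is a sequence $w_0,\delta_0,u_0,w_1,\dots,w_k$ such that $(w_i,\delta_i,u_i,w_{i+1})\in M$ for all $i<k$. A {\em strategy} of a coalition $C$ assigns an action to each member of $C$ after each play. A play {\em follows} the strategy if, for all $i<k$ and $a\in C$, the action $\delta_i(a)$ is the one assigned to $a$ after the prefix of length $i$.

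\section{Syntax and Semantics}\label{sec:semantics}

Formulae are given by the grammar
$$\phi::=p\mid\neg\phi\mid\phi\to\phi\mid[C]_x\phi,$$
where $C$ is a coalition and $x$ is a non-negative rational number, with $x=0$ if $C=\varnothing$. We write $[a]_x$ for $[\{a\}]_x$ and $\Box$ for $[\varnothing]_0$. Other Boolean connectives are abbreviations. An empty conjunction is true and an empty disjunction is false.

A {\em point} is a pair $\omega=(w,n)$ of a state $w\in W$ and a time $n\in\{0,1,\dots\}$. A play {\em from} $\omega$ is a play with $w_0=w$. If its length is $k$, then its {\em cost to} $C$ is
$$\sum_{i<k}\gamma^{n+i}\sum_{a\in C}u_i(a),$$
and, unless $w_k=t$, it {\em ends at} the point $(w_k,n+k)$.

\begin{definition}\label{def:sat}
Let $(w,n)\Vdash p$ if $w\in\pi(p)$, and let Boolean connectives have their usual meaning. Let $\omega\Vdash[C]_x\phi$ if $C$ has a strategy such that each play from $\omega$ that follows it
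\begin{enumerate}
\item costs at most $x$ to $C$, and
\item either reaches $t$ or ends at a point that satisfies $\phi$.
\end{enumerate}
\end{definition}

The time $n$ keeps all budgets in today's money. In the notation of~\cite{bn}, the statement $(w,n)\Vdash\phi$ reads $w\Vdash\phi/\gamma^n$. The only change to their semantics is that the members' costs are added.

A formula is {\em satisfiable} in a class of games if it holds at a point $(w,0)$ of a game in the class. It is {\em valid} if its negation is not satisfiable. Definition~\ref{def:sat} also makes sense for real budgets $x\ge0$, and we use these in proofs.

\begin{lemma}\label{lem:rest}
Let strategy $s$ witness $\omega\Vdash[C]_x\phi$. Then $\omega\Vdash\phi$, and $\omega\Vdash[C]_y\phi$ for all $y\ge x$. If a play $\lambda$ from $\omega$ follows $s$, costs $z$ to $C$, and ends at $\omega'$, then $\omega'\Vdash[C]_{x-z}\phi$.
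\end{lemma}
\begin{proof}
The first statement comes from the play of length zero, and the second is immediate. For the third, after a play $\lambda'$ from $\omega'$ let the coalition act as $s$ does after the concatenation of $\lambda$ and $\lambda'$. If $\lambda'$ follows this strategy, then the concatenation follows $s$, has the same end, and costs exactly $z$ more.
\end{proof}

The next lemma is the source of all constraints that non-termination imposes.

\begin{lemma}\label{lem:bill}
Let $\omega$ be a point of a non-terminating game, and let $D_1,\dots,D_k$ be pairwise disjoint, possibly empty, subsets of $C$. Suppose that $\omega\Vdash[D_i]_{r_i}\phi_i$ for each $i$, and $\omega\nVdash[C]_x\psi$. Then there are a point $\omega'$ and numbers $r_i'\in[0,r_i]$ such that $\omega'\Vdash[D_i]_{r'_i}\phi_i$ for each $i$, and
$$\omega'\nVdash\psi\qquad\text{or}\qquad\sum_i(r_i-r_i')>x.$$
\end{lemma}
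\begin{proof}
Let each $D_i$ use its witnessing strategy, and let the other members of $C$ play $\epsilon$. Some play from $\omega$ that follows this strategy of $C$ violates one of the two conditions for $[C]_x\psi$. This play ends at a point $\omega'$ because the game is non-terminating. Let $r_i-r_i'$ be its cost to $D_i$. These costs add up to its cost to $C$. It remains to apply Lemma~\ref{lem:rest}.
\end{proof}

\section{Axioms}\label{sec:axioms}

Consider the system of~\cite{bn} with the additive Cooperation axiom of~\cite{rbcl}. It has all propositional tautologies and the following axioms:
\begin{enumerate}
\item Reflexivity: $[C]_x\phi\to\phi$,
\item Cooperation: $[C]_x(\phi\to\psi)\to([D]_y\phi\to[C\cup D]_{x+y}\psi)$ for disjoint $C,D$,
\item Monotonicity: $[C]_x\phi\to[C]_y\phi$ for $x\le y$,
\item Transitivity: $[C]_x\phi\to[C]_x[C]_x\phi$.
\end{enumerate}
Its rules are Modus Ponens and Necessitation, which infers $[C]_x\phi$ from $\phi$. We write $X\vdash\phi$ if Modus Ponens alone derives $\phi$ from $X$ and the theorems of the system.

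\begin{theorem}\label{th:complete}
In the class of all games, with termination allowed, $X\vdash\phi$ if and only if every point $(w,0)$ that satisfies all of $X$ satisfies $\phi$.
\end{theorem}

The next three sections show that, for 23 or more agents, no recursive set of axioms can do the same for non-terminating games.

\section{Billing Games}\label{sec:billing}

A billing game is played by a payer, who decides how to split each bill among several accounts, and an opponent, who selects the next bill.

\begin{definition}
A {\bf\em billing game} has a finite set $K$ of accounts, a finite set $E$ of bills, and an initial bill $e_0\in E$. Each bill $e$ has
\begin{enumerate}
\item a {\bf\em refill} $f_e$, which maps a nonempty subset of $K$ to non-negative integers,
\item a positive integer {\bf\em amount} $x_e$,
\item a family $T_e$ of subsets of $E$.
\end{enumerate}
The refill $f_{e_0}$ is defined on all of $K$.
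\end{definition}

For a vector of balances $r\in[0,\infty)^K$, let $r[e]$ agree with $f_e$ on $\dom f_e$ and with $r$ elsewhere. A refill thus overwrites a balance, and may lower it.

\begin{definition}
A {\bf\em position} is a pair $(e,r)$ of a bill and a vector of balances. A {\bf\em payment} for it is a pair $(r',S)$ such that
$$0\le r'\le r,\qquad\sum_{a\in K}(r(a)-r'(a))>x_e,\qquad S\in T_e.$$
The successors of the payment are the positions $(e',r'[e'])$ with $e'\in S$. A set of positions is {\bf\em solvent} if each of its elements has a payment whose successors all lie in the set. The billing game is solvent if some solvent set contains $(e_0,f_{e_0})$.
\end{definition}

Fix a billing game with $|K|<|\mathcal A|$. We identify accounts with agents, choose one more agent $c$, and put $C=K\cup\{c\}$. By convention, $r(c)=0$ for every vector of balances and $f_e(c)=0$ for every bill. Let $F_e$ consist of $c$ and the accounts refilled by $e$. Let $B$ be the largest value of any refill, and let $H=|K|B$.

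A {\em stage} is a pair $\sigma=(e,g)$ with $e\in E$ and $g\in\{0,1\}^K$. For a bill $e'$, let $\sigma e'$ be the stage $(e',g')$, where $g'$ differs from $g$ exactly on the accounts refilled by $e'$. Each agent $a\in K$ owns two variables $p_{a,0}$ and $p_{a,1}$, and agent $c$ owns one variable $q_\sigma$ for each stage. The {\em $\sigma$-goal} $p_a^\sigma$ of agent $a$ is $p_{a,g(a)}$ if $a\in K$, and is $q_\sigma$ if $a=c$. Note that the goals at $\sigma$ and $\sigma e'$ differ exactly for the agents in $F_{e'}$.

For each stage $\sigma=(e,g)$, define
\begin{align*}
G_\sigma&=\bigwedge_{a\in C}p_a^\sigma,\\
R_\sigma&=\neg[C]_{x_e}G_\sigma\wedge\bigwedge_{a\in F_e}[a]_{f_e(a)}p^\sigma_a,\\
I_\sigma&=[C]_{x_e}G_\sigma\to\bigvee_{S\in T_e}\bigwedge_{e'\in S}\neg[C]_H(G_\sigma\wedge\neg R_{\sigma e'}).
\end{align*}
Informally, $R_\sigma$ says that the accounts are refilled and bill $e$ is due. Formula $I_\sigma$ says that once the bill is paid, the next bills cannot be avoided. Fix a stage $\sigma_0=(e_0,g_0)$, and let $I$ be the conjunction of all $I_\sigma$. The {\em formula of the billing game} is $R_{\sigma_0}\wedge\Box I$.

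\begin{lemma}\label{lem:sat-solvent}
If the formula of a billing game is satisfiable in a non-terminating game, then the billing game is solvent.
\end{lemma}
\begin{proof}
Say that a point {\em funds} $(\sigma,r)$ if it satisfies $\Box I$ and $[a]_{r(a)}p_a^\sigma$ for all $a\in C$. Such a point satisfies $I$ and $G_\sigma$ by Lemma~\ref{lem:rest}. Let $V$ consist of the positions $(e,r)$ with all balances at most $B$ such that, for some stage $\sigma=(e,g)$, some point funds $(\sigma,r)$ and falsifies $[C]_{x_e}G_\sigma$. The initial position is in $V$. We show that $V$ is solvent.

Take $(e,r)\in V$ with its stage and point. Apply Lemma~\ref{lem:bill} to the singleton coalitions, the formula $\Box I$, and the false formula $[C]_{x_e}G_\sigma$. We get a point that funds $(\sigma,r')$ for some $r'\le r$. It satisfies $G_\sigma$, so the total balance has dropped by more than $x_e$. If the new point also falsifies $[C]_{x_e}G_\sigma$, repeat this step. Since $x_e\ge1$, the repetition stops. Thus, some point $\omega$ satisfies $[C]_{x_e}G_\sigma$ and funds $(\sigma,r')$, where $r'\le r$ and $\sum_a(r(a)-r'(a))>x_e$.

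By $I_\sigma$, there is $S\in T_e$ such that $\omega\nVdash[C]_H(G_\sigma\wedge\neg R_{\sigma e'})$ for each $e'\in S$. The pair $(r',S)$ is a payment. Given $e'\in S$, apply Lemma~\ref{lem:bill} at $\omega$ to this false formula. The total balance is at most $H$, so it cannot drop by more than $H$. Hence some point $\omega'$ falsifies $G_\sigma\wedge\neg R_{\sigma e'}$ and funds $(\sigma,r'')$ with $r''\le r'$. Then $\omega'$ also funds $(\sigma,r')$ and satisfies $G_\sigma$, so it satisfies $R_{\sigma e'}$. The agents outside $F_{e'}$ have unchanged goals. Therefore, $\omega'$ funds $(\sigma e',r'[e'])$ and falsifies $[C]_{x_{e'}}G_{\sigma e'}$. This gives $(e',r'[e'])\in V$.
\end{proof}

The converse is the only part of the lower bound that uses $\gamma<1$. By waiting long enough, integer costs can approximate any real amount of today's money.

\begin{lemma}\label{lem:solvent-sat}
The formula of a solvent billing game is satisfiable in an RB-game with two actions.
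\end{lemma}
\begin{proof}
Let $V$ be a solvent set that contains the initial position. For each $(e,r)\in V$, fix a payment $(r',S)$ with successors in $V$, and list $S$ without repetition as $e_1,\dots,e_d$. The {\em toll} of $a\in C$ at time $n$ is the integer $\lfloor(r(a)-r'(a))/\gamma^n\rfloor$. Its discounted value is at most $r(a)-r'(a)$ and tends to this number as $n$ grows. Hence there is $N(e,r)$ such that the discounted tolls add up to more than $x_e$ whenever $n\ge N(e,r)$.

The actions are $\epsilon$ and $1$. Actions of agents outside $C$ are ignored, and all actions are free unless stated otherwise. For each finite set of variables there is a {\em sink}, where exactly those variables are true and all transitions are loops. For each $(e,r)\in V$, stage $\sigma=(e,g)$, and time $n$, there are the following further states.
\begin{enumerate}
\item State $\mathit{due}(\sigma,r,n)$, where exactly the $\sigma$-goals are true.
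\begin{enumerate}
\item If $n<N(e,r)$, the next state is $\mathit{due}(\sigma,r,n+1)$.
\item Otherwise, action 1 costs each member of $C$ her toll. If all members play 1, the next state is $\mathit{paid}_0(\sigma,r,n+1)$. If not, it is the sink with the $\sigma$-goals of the members who played 1.
\end{enumerate}
\item States $\mathit{paid}_i(\sigma,r,n)$ for $0\le i\le d$. The true variables are the $\sigma$-goals and, if $i\ge1$, the $\sigma e_i$-goals.
\begin{enumerate}
\item If $i=0$ or all agents in $F_{e_i}$ play $\epsilon$, the next state is $\mathit{paid}_j(\sigma,r,n+1)$, where $j=(i+1)\bmod(d+1)$.
\item If $i\ge1$ and all agents in $F_{e_i}$ play 1, it is $\mathit{due}(\sigma e_i,r'[e_i],n+1)$.
\item Otherwise, it is the sink with the $\sigma e_i$-goals of the agents in $F_{e_i}$ who played 1 and the $\sigma$-goals of all other members of $C$.
\end{enumerate}
\end{enumerate}
This is an RB-game. We start in $\mathit{due}(\sigma_0,f_{e_0},0)$ at time 0, so a state with last argument $n$ is only evaluated at time $n$.

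No formula $G_\tau$ is true in a reachable sink. In case 1(b), some agent has no true variable. In case 2(c), each member of $C$ has exactly one. The variable of $c$ then allows only $\tau=\sigma$ and $\tau=\sigma e_i$. Both fail, because some agent in $F_{e_i}$ changed her goal and another did not.

\begin{claim}\label{cl:due}
Formula $[C]_{x_e}G_\sigma$ is false at $\mathit{due}(\sigma,r,n)$. Formula $[a]_{r(a)}p_a^\sigma$ is true there for each $a\in C$.
\end{claim}
\begin{proof-of-claim}
To keep $G_\sigma$ true, all members must pay their tolls, which costs more than $x_e$. For the second statement, let $a$ play 1 in $\mathit{due}$ states and $\epsilon$ elsewhere. A play that follows this strategy can pass from a stage $\tau$ to a stage $\tau e'$ only if $a\notin F_{e'}$. Hence the goal of $a$ never changes and her balance is never overwritten. Her goal is also true in any sink that the play reaches. Each discounted toll is at most the corresponding drop in her balance, so she pays at most $r(a)$ in total.
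\end{proof-of-claim}

\begin{claim}\label{cl:paid}
Formula $R_{\sigma e_i}$ is true at $\mathit{paid}_i(\sigma,r,n)$ for each $i\ge1$.
\end{claim}
\begin{proof-of-claim}
The only next state that satisfies $G_{\sigma e_i}$ is the one in case 2(b), since $q_{\sigma e_i}$ is false in case 2(a). Thus, $[C]_{x_{e_i}}G_{\sigma e_i}$ is false by Claim~\ref{cl:due}. Now let an agent $a\in F_{e_i}$ play 1. Her $\sigma e_i$-goal is true at present. The next state is either a sink where this goal is true or the state in case 2(b). From the latter, she can maintain the goal at cost $f_{e_i}(a)$ by Claim~\ref{cl:due}.
\end{proof-of-claim}

Claim~\ref{cl:due} gives $R_{\sigma_0}$ at the starting point. It remains to check each $I_\tau$ at each reachable point. The premise of $I_\tau$ implies $G_\tau$. By the two claims, the premise can therefore hold only at a state $\mathit{paid}_i(\sigma,r,n)$ with $\sigma=\tau$. A play from there that keeps $G_\sigma$ true uses only case 2(a). Within $d+1$ steps it visits a state $\mathit{paid}_j$ for each $j\in\{1,\dots,d\}$, and $R_{\sigma e_j}$ holds there by Claim~\ref{cl:paid}. So no strategy maintains $G_\sigma\wedge\neg R_{\sigma e_j}$, and the set $S$ witnesses the conclusion of $I_\sigma$.
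\end{proof}

\section{Leaky Machines}\label{sec:leaky}

We now generalize the example from the introduction.

\begin{definition}
A {\bf\em leaky machine} has six real registers $y_1,\dots,y_6$ and a finite directed graph with an initial vertex. Each vertex carries an instruction of one of three kinds.
\begin{enumerate}
\item {\bf\em Mixing}, $y_i\leftarrow(\alpha_1y_1+\dots+\alpha_6y_6)/12$, where all $\alpha_j\in\{1,2,3,4\}$. It gives $y_i$ any value strictly below the right-hand side. The difference is the {\bf\em leak}.
\item {\bf\em Setting}, $y_i:=b$, where $b\in\{-1,1\}$.
\item {\bf\em Testing}, $\sum_{j\in J}y_j>0$, where $J\ne\varnothing$. It can be executed only if the inequality holds, and it changes nothing.
\end{enumerate}
A {\bf\em run} is an infinite path from the initial vertex together with an execution of its instructions that starts with all registers equal to 0. It is {\bf\em bounded} if all register values lie in $(-2,2)$.
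\end{definition}

\begin{lemma}\label{lem:machine}
From a leaky machine one can compute a billing game with 22 accounts, refills at most 25, and amounts at most 328, such that
\begin{enumerate}
\item if the billing game is solvent, then the machine has a run,
\item if the machine has a bounded run, then the billing game is solvent.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $|K|=22$. For a proper subset $D$ of $K$, the bill $\mathit{audit}(D,x)$ refills all accounts outside $D$ with 0, has amount $x$, and has family $\{\varnothing\}$. It can be paid exactly when the balances in $D$ add up to more than $x$, and its payments have no successors.

An injection $h:\{1,\dots,6\}\to K$ says which account holds which register. A value $y$ is held as the balance $2+y$. For each $h$, divide the 16 {\em spare} accounts outside its range into four {\em guards} $b_1,\dots,b_4$ and twelve {\em outputs}. For each vertex $v$ and each $h$ there is a bill $e(v,h)$. It refills the spare accounts with 25, and its family has one set $S_{v'}$ for each successor $v'$ of $v$. The remaining data depend on the instruction at $v$.
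\begin{itemize}
\item Mixing into $y_i$. The amount is $280+2\sum_j\alpha_j$. The set $S_{v'}$ consists of the four bills
$$\mathit{audit}(\{b_s\}\cup\{h(j)\mid\alpha_j\ge s\},\,24),\qquad s=1,\dots,4,$$
and the twelve bills $e(v',h_o)$, where $o$ is an output and $h_o$ is obtained from $h$ by sending $i$ to $o$.
\item Setting $y_i:=b$. The bill also refills $h(i)$ with $2+b$. The amount is 1, and $S_{v'}=\{e(v',h)\}$.
\item Testing. The amount is 1, and $S_{v'}=\{e(v',h),\mathit{audit}(h(J),2|J|)\}$.
\end{itemize}
Fix an injection $h_0$, and let $v_0$ be the initial vertex. The initial bill refills the range of $h_0$ with 2 and all other accounts with 25. It has amount 1 and family $\{\{e(v_0,h_0)\}\}$. We abbreviate the position $(e(v,h),r[e(v,h)])$ to $\langle v,h,r\rangle$.

\medskip\noindent{\bf Part 1.} Let $V$ be a solvent set containing the initial position. We build a run so that, whenever it is at vertex $v$ with values $y$, some $\langle v,h,r\rangle\in V$ satisfies $r(h(j))\le2+y_j$ for all $j$. A payment of the initial bill provides this at the start.

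For the step, take a payment $(r',S_{v'})$ for $\langle v,h,r\rangle$ with successors in $V$. The run proceeds to $v'$. A setting instruction clearly preserves the invariant. So does a test, and it is passed because its audit can be paid. For a mixing instruction, write $r_j=r(h(j))$ and $r_j'=r'(h(j))$. The payment and the sum of the four audits give, respectively,
\begin{align*}
\sum_jr_j'+\sum_sr'(b_s)+\sum_or'(o)&<\sum_jr_j+120-2\sum_j\alpha_j,\\
\sum_j\alpha_jr_j'+\sum_sr'(b_s)&>96.
\end{align*}
Subtract the second inequality from the first. Since $\alpha_j\ge1$ and $r_j'\le r_j\le 2+y_j$,
$$\sum_or'(o)<24+\sum_j\big(r_j+(\alpha_j-1)r_j'-2\alpha_j\big)\le24+\sum_j\alpha_jy_j.$$
Hence some output $o$ has $r'(o)-2<\sum_j\alpha_jy_j/12$. Let $r'(o)-2$ be the new value of $y_i$. The invariant holds for $\langle v',h_o,r'\rangle$.

\medskip\noindent{\bf Part 2.} Fix a bounded run. Let $V$ consist of the initial position, all audit positions that can be paid, and all $\langle v,h,r\rangle$ such that at some step the run is at $v$ with values $y_j=r(h(j))-2$. At a position of the last kind, fix such a step and choose $S_{v'}$ for the next vertex $v'$ of the run. The initial bill and the bills of settings and tests are paid by emptying the spare accounts. Their successors lie in $V$.

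Suppose that the step mixes with leak $\eta>0$ and result $y_i'$. Put $\eta'=\min\{\eta,1\}$. Keep the balances in the range of $h$, leave $2+y_i'$ in every output, and leave
$$24+\eta'-\sum_{j:\,\alpha_j\ge s}(2+y_j)$$
in guard $b_s$. All these numbers lie in $[0,25]$ because the run is bounded. Each audit finds $24+\eta'$, so all successors lie in $V$. The spare accounts held 400 in total and now hold $120-2\sum_j\alpha_j-12\eta+4\eta'$. Thus, more than $280+2\sum_j\alpha_j$ has been paid.
\end{proof}

\section{Non-Axiomatizability}\label{sec:lower}

A {\em prime program} is a finite deterministic program that operates on one positive integer $m$. Each command is ``halt'', or ``multiply $m$ by $p$ and go to $\ell$'', or ``if $p$ divides $m$, divide $m$ by $p$ and go to $\ell$; otherwise go to $\ell'$'', where $p$ is a prime. The program is {\em total} if it halts for every initial value $m\ge1$.

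Totality of prime programs is $\Pi^0_2$-hard. Indeed, it is $\Pi^0_2$-complete to decide whether a register machine halts on every input~\cite{minsky,rogers}. Store the registers of such a machine as exponents of distinct primes, with the input as the exponent of 2. The prime program first divides out the other primes in use and then imitates the machine.

\begin{lemma}\label{lem:program}
From a prime program one can compute a leaky machine that has no run if the program is total and has a bounded run otherwise.
\end{lemma}
\begin{proof}
Group the registers into three {\em clocks} $(y_k^+,y_k^-)$, where $k=0,1,2$. Let $s_k$ stand for the sum of the four registers outside clock $k$. We use the following sequences of instructions:
\begin{align*}
\mathit{reset}(k):&\quad y_k^+:=1;\quad y_k^-:=-1,\\
\mathit{tick}(k):&\quad y_k^+\leftarrow(4y_k^++y_k^-+s_k)/12;\quad y_k^-\leftarrow(4y_k^++4y_k^-+s_k)/12,\\
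\mathit{less}(k,l):&\quad y_k^++y_l^->0.
\end{align*}
The {\em ideal values} along a path are those obtained with all leaks equal to zero. If $s_k=0$, an ideal tick turns $(z,-z)$ into $(z/4,-z/4)$. The machine begins by resetting all clocks. Hence, between the above sequences, clock $k$ has ideal values $\pm4^{-X_k}$, where its {\em reading} $X_k$ is the number of its ticks since its last reset. The ideal values pass $\mathit{less}(k,l)$ exactly when $X_k<X_l$.

The number $m$ is represented by $X_0=0$ and $X_k=m$. The index $k\in\{1,2\}$, called the {\em holder}, is kept in the finite control. Let $l=3-k$. For positive integers $p,q$, procedure $\mathit{move}(p,q)$ does the following.
\begin{enumerate}
\item Execute $\mathit{reset}(l)$.
\item Repeat any number of times: $\mathit{less}(0,k)$; $\mathit{tick}(0)$; $\mathit{tick}(0)$; $\mathit{tick}(k)$; and then, in every $q$-th iteration, $p$ copies of $\mathit{tick}(l)$.
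\item Execute $\mathit{tick}(0)$; $\mathit{less}(k,0)$; $\mathit{reset}(0)$. Make $l$ the holder.
\end{enumerate}

\begin{claim}\label{cl:move}
If $m$ is represented before $\mathit{move}(p,q)$, then the ideal values pass all its tests if and only if the loop is executed exactly $m$ times. In this case, each tested sum has ideal value at least $\frac34\cdot4^{-2m}$, and $p\lfloor m/q\rfloor$ is represented afterwards.
\end{claim}
\begin{proof-of-claim}
After $i$ iterations, $X_0=2i$, $X_k=m+i$, and $X_l=p\lfloor i/q\rfloor$. A further iteration requires $2i<m+i$, and leaving the loop requires $m+i<2i+1$. This forces exactly $m$ iterations. In every test the smaller reading is then some $X\le2m$, and the tested sum is at least $4^{-X}-4^{-X-1}$.
\end{proof-of-claim}

Let $P\ge2$ be an integer bound on the primes in the program. After the initial resets, the machine repeats ``$\mathit{tick}(1)$; $y_1^+>0$'' one or more times. This {\em guessing loop} chooses an initial value $m$, with holder 1. The machine then simulates the program. Command ``halt'' is a vertex without successors. For a command with prime $p$, the machine first executes $\mathit{move}(1,1)$ exactly $32P$ times. It learns whether $p$ divides $m$ by counting the iterations of one of these executions modulo $p$. It then executes $\mathit{move}(p,1)$, $\mathit{move}(1,p)$, or nothing, as the command requires, and passes to the next command. All this needs only a finite graph.

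\begin{claim}
If the machine has a run, then the program is not total.
\end{claim}
\begin{proof-of-claim}
The {\em error} of a register is its ideal value minus its actual value. Errors are non-negative because coefficients and leaks are positive. After the first tick of the guessing loop, $y_1^+$ has an error $\eta>0$. Each further tick leaves at least one third of this register's error. So after $i$ ticks,
$$y_1^+\le4^{-i}-3^{1-i}\eta.$$
This is negative for large $i$. Hence the run leaves the guessing loop, with some value $m\ge1$. Every test passed by the actual values is also passed by the ideal ones. By Claim~\ref{cl:move}, the run then simulates the program on $m$ faithfully, with finitely many steps per command. The run is infinite, so the program does not halt on $m$.
\end{proof-of-claim}

\begin{claim}
If the program is not total, then the machine has a bounded run.
\end{claim}
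\begin{proof-of-claim}
Take the path that guesses a non-halting initial value and simulates the program faithfully. Its ideal values lie in $[-1,1]$ and pass all tests. We must choose the leaks.

The error vector is the sum of the contributions of the individual leaks. Once a leak has occurred, its contribution evolves linearly: a mixing instruction applies its linear map, and a setting instruction zeroes a coordinate. The coefficients of the two instructions in a tick add up to $9/12$ and $1$. Thus, no instruction increases the largest coordinate of a contribution. Put $\mu=11/12$. If all coordinates are at most $d$ before $\mathit{tick}(k)$, then afterwards those of clock $k$ are at most
$$\frac{9d}{12}\qquad\text{and}\qquad\frac{3d+4d+4d}{12}=\mu d.$$
Call the last three ticks of an iteration of $\mathit{move}(1,1)$ a {\em round}. A round ticks every clock, so it multiplies the largest coordinate by at most $\mu$.

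Number the steps of the path from 0, and let $\rho(n)$ be the number of rounds completed before step $n$. Consider a test at step $n$ that belongs to a simulated command other than the first one executed, and let $m$ be the value on which this command operates. The preceding command operated on a value of at least $m/P$. Hence $\rho(n)\ge32P\cdot m/P=32m$. Since $\mu^{16}<1/4$, Claim~\ref{cl:move} shows that the tested sum has ideal value at least $\frac34\mu^{\rho(n)}$. The other tests are finite in number and have positive ideal values. So there is $\theta\in(0,1)$ such that each test, at whatever step $n$, has ideal value greater than $\theta\mu^{\rho(n)}$.

If step $i$ is a mixing instruction, give it the leak $\theta(\mu/2)^{i+1}$. At least $\rho(n)-i-1$ complete rounds lie between steps $i$ and $n$. Therefore, before step $n$ each register has error at most
$$\sum_{i<n}\theta(\mu/2)^{i+1}\mu^{\rho(n)-i-1}\le\theta\mu^{\rho(n)}.$$
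Finally, halve all these leaks. This halves every error. Each test involves at most two registers, so all tests are now passed by the actual values. All errors are below 1, so the run is bounded.
\end{proof-of-claim}

The last two claims prove the lemma.
\end{proof}

\begin{theorem}\label{th:lower}
Let $\gamma\in(0,1)$ and $|\mathcal A|\ge23$. Let $\mathcal G$ be any class of non-terminating games that contains all RB-games with two actions. Then validity in $\mathcal G$, with pooled budgets, is $\Pi^0_2$-hard. This holds even for formulae of modal depth at most three whose budgets are integers not exceeding 550. In particular, no proof system with a recursively enumerable set of theorems is sound and complete for $\mathcal G$.
\end{theorem}
\begin{proof}
Given a prime program, compute its leaky machine, the billing game of that machine, and the formula $\phi$ of that billing game. The formula uses 23 agents and does not depend on $\gamma$. Its modal depth is at most three, and its budgets are at most $22\cdot25=550$. If the program is not total, then $\phi$ is satisfiable in $\mathcal G$ by Lemmas~\ref{lem:program}, \ref{lem:machine}, and~\ref{lem:solvent-sat}. If $\phi$ is satisfiable in $\mathcal G$, then the program is not total by Lemmas~\ref{lem:sat-solvent}, \ref{lem:machine}, and~\ref{lem:program}. Thus, $\neg\phi$ is valid in $\mathcal G$ exactly when the program is total. The last statement holds because no $\Pi^0_2$-hard set is recursively enumerable.
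\end{proof}

\section{Upper Bound}\label{sec:upper}

In this section we show that the strict inequalities in a model can all be secured by one positive margin. Once that margin is guessed, satisfiability becomes a compactness question.

Fix a formula $\phi$. For a modal subformula $\xi$, define $D_\xi$, $x_\xi$, and $\psi_\xi$ by $\xi=[D_\xi]_{x_\xi}\psi_\xi$. A {\em type} is a set $\tau$ of subformulae of $\phi$ that respects the truth tables of $\neg$ and $\to$ and contains $\psi_\xi$ whenever it contains $\xi$. A {\em plan} is a function $r$ defined on a set of modal subformulae with nonempty, pairwise disjoint coalitions, such that $0\le r(\xi)\le x_\xi$. Put
$$|r|=\sum_{\xi\in\dom r}r(\xi),\qquad\mathrm{cap}(r)=\sum_{\xi\in\dom r}x_\xi.$$
A {\em situation} is a pair $(\tau,r)$ of a type and a plan such that $\psi_\xi\in\tau$ for all $\xi\in\dom r$. A modal subformula $\xi$ is {\em available} in it if $\xi\in\tau\cup\dom r$. Its {\em value} is then $r(\xi)$ if $\xi\in\dom r$, and $x_\xi$ otherwise.

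\begin{definition}\label{def:answer}
A {\bf\em challenge} at a situation $(\tau,r)$ is a triple $(\tau,\chi,q)$. Here $\chi\notin\tau$ is a modal subformula, and $q$ is a plan such that each $\xi\in\dom q$ is available with value $q(\xi)$ and has $D_\xi\subseteq D_\chi$. An {\bf\em answer} to it is a situation $(\tau',r')$ such that $\dom r'=\dom q$, $r'\le q$, type $\tau'$ contains all formulae $\Box\psi$ from $\tau$, and one of the following holds:
\begin{enumerate}
\item[(a)] $\psi_\chi\notin\tau'$ and $r'=q$,
\item[(b)] $|q|-|r'|>x_\chi$.
\end{enumerate}
A set of situations is {\bf\em stable} if it contains an answer to every challenge at each of its elements.
\end{definition}

\begin{lemma}\label{lem:stable}
Formula $\phi$ is satisfiable in a non-terminating game if and only if some stable set contains a situation $(\tau,\varnothing)$ with $\phi\in\tau$.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ Take all situations $(\tau,r)$ for which some point of the game has $\tau$ as its set of true subformulae and satisfies $[D_\xi]_{r(\xi)}\psi_\xi$ for all $\xi\in\dom r$. Given a challenge $(\tau,\chi,q)$, apply Lemma~\ref{lem:bill} to the formulae $[D_\xi]_{q(\xi)}\psi_\xi$, the formulae $\Box\psi\in\tau$, and the false formula $\chi$. This yields an answer in the set. If the new point falsifies $\psi_\chi$, we may take $r'=q$ by Lemma~\ref{lem:rest}.

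$(\Leftarrow)$ Let $V$ be the stable set. The states are the triples $(\tau,r,n)$ with $(\tau,r)\in V$ and $n\ge0$. The actions are $\epsilon$ and the modal subformulae. For a state $(\tau,r,n)$ and a profile $\delta$, consider the available formulae $\xi$ such that $D_\xi\ne\varnothing$ and all members of $D_\xi$ play $\xi$. Their coalitions are pairwise disjoint. Let $q$ be the plan that maps them to their values.

Under $\delta$ there is a free transition to $(\tau,r,n+1)$. In addition, for each answer $(\tau',r')\in V$ to a challenge of the form $(\tau,\chi,q)$, there is a transition to $(\tau',r',n+1)$. For each $\xi\in\dom q$, it charges $(q(\xi)-r'(\xi))/\gamma^n$ to one member of $D_\xi$. Nobody else pays. A variable is true if it belongs to the type. This defines a non-terminating game.

We show by induction that a subformula holds in $(\tau,r,n)$ at time $n$ exactly when it belongs to $\tau$. Only the modal case needs attention. Let $\xi\in\tau$. If $D_\xi=\varnothing$, then $\xi$, and hence $\psi_\xi$, belongs to all later types. Otherwise, let $D_\xi$ always play $\xi$. Then $\xi$ stays available, so $\psi_\xi$ stays in the type. The cost to $D_\xi$ equals the drop in the value of $\xi$, which is at most $x_\xi$.

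Now let $\chi\notin\tau$, and consider any strategy of $D_\chi$. Extend its first move by $\epsilon$ for all other agents. With the resulting plan $q$, the triple $(\tau,\chi,q)$ is a challenge. The transition to its answer either falsifies $\psi_\chi$ or costs more than $x_\chi$ to $D_\chi$.
\end{proof}

For $\beta>0$, define {\em $\beta$-answers} and {\em $\beta$-stable} sets by replacing condition (b) of Definition~\ref{def:answer} with
\begin{enumerate}
\item[(b$_\beta$)] $|q|-|r'|\ge x_\chi$ and $\mathrm{cap}(q)-|r'|\ge x_\chi+\beta$.
\end{enumerate}

\begin{lemma}\label{lem:margin}
A situation $(\tau,\varnothing)$ belongs to a stable set if and only if it belongs to a $\beta$-stable set for some rational $\beta>0$.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ Let $V$ be stable. Answers of kind (a) are $\beta$-answers for every $\beta$. So consider only the challenges $(\tau,\chi,q)$ at elements of $V$ that have an answer of kind (b) in $V$. Divide them into finitely many classes according to $\tau$, $\chi$, $\dom q$, and the set $\{\xi\mid q(\xi)<x_\xi\}$. In each class, fix one challenge $(\tau,\chi,q_0)$ and an answer $(\tau_0,r_0)\in V$ of kind (b). Choose a rational $\beta>0$ that is smaller than all the numbers $|q_0|-|r_0|-x_\chi$ and all the positive numbers $x_\xi-q_0(\xi)$.

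Take a challenge $(\tau,\chi,q)$ from one of the classes. If $\mathrm{cap}(q)-|q|\ge\beta$, then its own answer of kind (b) satisfies (b$_\beta$). Otherwise, $q(\xi)>x_\xi-\beta$ for all $\xi\in\dom q$. This implies $q\ge q_0$ for the fixed challenge in its class. Then $r_0\le q$ and
$$\mathrm{cap}(q)-|r_0|\ge|q|-|r_0|\ge|q_0|-|r_0|>x_\chi+\beta,$$
so $(\tau_0,r_0)$ is a $\beta$-answer. Hence $V$ is $\beta$-stable.

$(\Leftarrow)$ Let $V$ be $\beta$-stable. For plans with the same domain, write $r^*\succ r$ if each $\xi$ in the domain satisfies $r^*(\xi)>r(\xi)$ or $r^*(\xi)=r(\xi)=x_\xi$. Let $V^*$ consist of all $(\tau,r^*)$ such that $r^*\succ r$ for some $(\tau,r)\in V$. Since $\varnothing\succ\varnothing$, it suffices to show that $V^*$ is stable.

A challenge $(\tau,\chi,q^*)$ at $(\tau,r^*)$ corresponds to a challenge $(\tau,\chi,q)$ at $(\tau,r)$ with $q^*\succ q$. Let $(\tau',r')\in V$ be a $\beta$-answer to the latter. If it is of kind (a), then $(\tau',q^*)\in V^*$ answers the former. Otherwise, note that $|q^*|>|q|$ or $|q^*|=\mathrm{cap}(q)$. In both cases, (b$_\beta$) gives $|q^*|-|r'|>x_\chi$. Put $r''=r'+\kappa(q^*-r')$, with $\kappa\in(0,1)$ so small that $|q^*|-|r''|>x_\chi$. Then $r''\le q^*$. Also $r''\succ r'$, because $r''(\xi)=r'(\xi)$ implies $q^*(\xi)=q(\xi)=r'(\xi)$, and this common value must be $x_\xi$. Thus, $(\tau',r'')\in V^*$ is an answer.
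\end{proof}

\begin{theorem}\label{th:upper}
For every $\gamma\in(0,1)$ and every finite set of agents, validity in the class of all non-terminating games, with pooled rational budgets, is in $\Pi^0_2$. For 23 or more agents it is $\Pi^0_2$-complete.
\end{theorem}
\begin{proof}
Fix a rational $\beta>0$. The situations form a finite disjoint union of compact boxes, one for each choice of $\tau$ and $\dom r$. Let $V_0^\beta$ be the set of all situations. Let $V_{k+1}^\beta$ consist of those at which every challenge has a $\beta$-answer in $V_k^\beta$. These sets decrease with $k$, and each contains every $\beta$-stable set.

Within one box, a challenge is specified by one of finitely many choices of $\chi$ and $\dom q$, and $q$ is then an affine function of $r$. The conditions on a $\beta$-answer are closed. By induction, each $V_k^\beta$ is compact. For a challenge at an element of $\bigcap_kV_k^\beta$, the sets of its $\beta$-answers in $V_k^\beta$ are nonempty, compact, and nested, so they have a common element. Hence $\bigcap_kV^\beta_k$ is $\beta$-stable.

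By Lemmas~\ref{lem:stable} and~\ref{lem:margin}, formula $\phi$ is therefore satisfiable if and only if there are a type $\tau$ containing $\phi$ and a rational $\beta>0$ such that $(\tau,\varnothing)\in V_k^\beta$ for all $k$. Given $\phi,\tau,\beta,k$, this membership can be written effectively as a first-order sentence about the ordered field of real numbers, and such sentences are decidable~\cite{tarski}. Thus, satisfiability is in $\Sigma^0_2$ and validity is in $\Pi^0_2$. Hardness is Theorem~\ref{th:lower}.
\end{proof}

\section{Conclusion}

For pooled discounted budgets and at least 23 agents, the terminal state separates a logic with four axioms from a $\Pi^0_2$-complete one. Consequently, with that many agents and infinite structures allowed, discounting RB-ATL in the manner of~\cite{bn} destroys its axiomatizability, even with one resource and only the ``maintain'' modality. We have not tried to minimize the number of agents, and we leave open the least number for which this happens.

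\begin{thebibliography}{99}

\bibitem{alnr} N.~Alechina, B.~Logan, H.~N.~Nguyen, and F.~Raimondi. Model-checking for Resource-Bounded ATL with production and consumption of resources. {\em Journal of Computer and System Sciences}, 2017. arXiv:1504.06766.

\bibitem{rbcl} N.~Alechina, B.~Logan, H.~N.~Nguyen, and A.~Rakib. Logic for coalitions with bounded resources. {\em Journal of Logic and Computation}, 21(6), 2011.

\bibitem{atl} R.~Alur, T.~A.~Henzinger, and O.~Kupferman. Alternating-time temporal logic. {\em Journal of the ACM}, 49(5), 2002.

\bibitem{cinderella} M.~Bodlaender, C.~Hurkens, V.~Kusters, F.~Staals, G.~Woeginger, and H.~Zantema. Cinderella versus the wicked stepmother. In {\em IFIP TCS}, 2012.

\bibitem{bn} L.~Bozzone and P.~Naumov. Budget-constrained coalition strategies with discounting. In {\em IJCAI}, 2021. arXiv:2105.04692.

\bibitem{bf} N.~Bulling and B.~Farwer. On the (un-)decidability of model checking resource-bounded agents. In {\em ECAI}, 2010.

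\bibitem{bng} N.~Bulling and H.~N.~Nguyen. Model checking resource bounded systems with shared resources via alternating B\"uchi pushdown systems. arXiv:1508.02326, 2015.

\bibitem{cn} R.~Cao and P.~Naumov. The limits of morality in strategic games. arXiv:1901.08467, 2019.

\bibitem{hkpv} T.~A.~Henzinger, P.~W.~Kopke, A.~Puri, and P.~Varaiya. What's decidable about hybrid automata? {\em Journal of Computer and System Sciences}, 57(1), 1998.

\bibitem{hr} T.~A.~Henzinger and J.-F.~Raskin. Robust undecidability of timed and hybrid systems. In {\em HSCC}, 2000.

\bibitem{minsky} M.~Minsky. {\em Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{nr} P.~Naumov and K.~Ros. Strategic coalitions in stochastic games. arXiv:1910.04489, 2019.

\bibitem{rbatl} H.~N.~Nguyen, N.~Alechina, B.~Logan, and A.~Rakib. Alternating-time temporal logic with resource bounds. {\em Journal of Logic and Computation}, 28(4):631--663, 2018.

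\bibitem{pauly} M.~Pauly. A modal logic for coalitional power in games. {\em Journal of Logic and Computation}, 12(1), 2002.

\bibitem{rogers} H.~Rogers. {\em Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.

\bibitem{tarski} A.~Tarski. {\em A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\end{thebibliography}

\appendix

\begin{center}{\sc\Large Technical Appendix}\end{center}

\section{Soundness and Completeness with Termination}

We prove Theorem~\ref{th:complete}. The argument follows~\cite{bn}, with the budgets of disjoint coalitions added as in~\cite{rbcl,cn}.

\medskip
\begin{proof}
$(\Rightarrow)$ Every theorem of the system holds at every point. Indeed, Reflexivity, Monotonicity, and Transitivity follow from Lemma~\ref{lem:rest}. For Cooperation, combine the two strategies and add their costs. For Necessitation, let the coalition always play $\epsilon$. Modus Ponens preserves truth at each point.

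$(\Leftarrow)$ We build a game whose states are the pairs $(Y,n)$, where $Y$ is a maximal consistent set and $n\ge0$. A variable is true if it belongs to $Y$. The actions are $\epsilon$ and all formulae. A formula $[D]_y\psi\in Y$ is {\em granted} under a profile $\delta$ if all members of $D$ play it. Coalitions of distinct granted formulae are disjoint. Under $\delta$, there is a free transition to each $(Y',n+1)$ such that $Y'$ contains all granted formulae. There is also a transition to $t$. For each granted $[D]_y\psi$ with $D\ne\varnothing$, it charges $y/\gamma^n$ to one member of $D$, and it charges nobody else.

We show by induction that a formula holds in $(Y,n)$ at time $n$ exactly when it belongs to $Y$. Only the modal case needs attention. If $[C]_x\psi\in Y$, let $C$ always play this formula. It then belongs to every later set, and so does $\psi$ by Reflexivity. The coalition pays only upon termination, at discounted cost $x$.

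Suppose that $[C]_x\psi\notin Y$. Extend the first move of any strategy of $C$ by $\epsilon$ for all other agents. The coalitions of all granted formulae are then subsets of $C$. If their budgets add up to more than $x$, the transition to $t$ defeats the strategy. Otherwise, the granted formulae are consistent with $\neg\psi$. To see this, assume that $\xi_1,\dots,\xi_k\vdash\psi$ for distinct granted formulae $\xi_i=[D_i]_{y_i}\psi_i$. By the deduction lemma and Necessitation,
$$\vdash[C\setminus(D_1\cup\dots\cup D_k)]_0\big(\xi_1\to(\dots\to(\xi_k\to\psi)\dots)\big).$$
Transitivity gives $[D_i]_{y_i}\xi_i\in Y$ for each $i$. Applying Cooperation $k$ times and then Monotonicity, we obtain $[C]_x\psi\in Y$, a contradiction. Hence a free transition leads to a set that contains $\neg\psi$, and this defeats the strategy.

If $X\nvdash\phi$, extend $X\cup\{\neg\phi\}$ to a maximal consistent set $Y$. At time 0, the state $(Y,0)$ satisfies $X$ and falsifies $\phi$.
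\end{proof}

\end{document}
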